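# Sharp oracle constants for data with correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n$-vector is observed in Gaussian noise with known covariance matrix $V$, and an estimator is judged by the largest ratio of its risk to an ideal keep-or-kill benchmark. For white noise the best attainable ratio is asymptotic to $2\log n$. For correlated noise Johnstone and Silverman located it within a constant factor. We define a quantity $\Lambda(V)$ from the conditional covariances of groups of coordinates, and show that it is a lower bound, up to $o(\log n)$, for every positive definite $V$. The bound is attained, up to $o(\log n)$, in two settings. In the first, $D^{-1}VD^{-1}$ and $D^2V^{-1}$ have bounded norms, where $D^2$ is the diagonal of $V$; the variances may differ by unbounded factors and no decay of correlations is assumed. In the second, the noise is stationary with an arbitrary fixed spectral density and the oracle acts on the original coordinates. In the wavelet domain, level-dependent thresholding has exactly the minimax constant if the spectral density is continuous and positive. It does not have the minimax constant for power-law long-memory noise in the Meyer basis.

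**Key Words and Phrases:** Conditional covariance, Long-range dependence, Minimax constant, Oracle inequality, Random paving, Wavelet thresholding.

## 1 Introduction

Consider observations $Y_i=f(t_i)+e_i$, $i=1,\dots,n$, whose errors are jointly normal with known covariance. An orthogonal transformation, such as the discrete wavelet transform, preserves squared error and reduces the data to a vector
$$X\sim N(\theta,V). \tag{1}$$
A natural standard for estimating a sparse $\theta$ is the risk of an oracle that knows which coordinates exceed their noise level. We call the smallest worst-case ratio of actual risk to this standard the *oracle ratio*.

Donoho and Johnstone (1994) proved that for white noise the oracle ratio is asymptotic to $2\log n$. For correlated noise, Johnstone and Silverman (1994, 1997) showed that coordinatewise thresholding still achieves $2\log n+1$. Their main theorem gives a lower bound that is smaller by a factor depending on the correlations. We determine the constant, both for covariances satisfying two norm bounds and for stationary noise with a fixed spectral density. In general neither of the earlier bounds is the answer, because the hardest signals can be clusters rather than isolated spikes.

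Section 2 reviews the earlier bounds and Section 3 states the main theorem. Its lower bound, which needs only positive definiteness, is proved in Section 4. Section 5 constructs an estimator that attains the bound under the two norm conditions. Section 6 treats stationary noise without those conditions and evaluates the constant in examples. Section 7 returns to wavelets.

Later work on dependent noise has mostly concerned rates of convergence. See Wang (1996), Johnstone (1999) and Kalifa and Mallat (2003) for function classes, and Kotekal and Gao (2023) for sparse means in equicorrelated noise. We know of no earlier determination of the oracle constant in the settings above.

The closest methodological precedent is Jin, Zhang and Zhang (2014). For variable selection under Hamming loss, they split a sparse signal into small components of a graph of strong dependence and treat each component jointly. We borrow that idea, although our signals are unrestricted and need not split in this way. The use of $V^{-1}X$ to exploit correlation appears in Hall and Jin (2010). Other borrowed devices are credited where they occur.

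## 2 The oracle ratio

### 2.1 Basic definitions and notation

Let $n\ge3$ and $L=\log n$. In (1), $V$ is known and positive definite. Put
$$\Omega=V^{-1},\qquad \sigma_i^2=V_{ii},\qquad \tau_i^2=1/\Omega_{ii},\qquad D=\operatorname{diag}(\sigma_i).$$
Thus $\tau_i^2$ is the variance of $X_i$ given the other coordinates. Write $\overline{\sigma^2}$ and $\overline{\tau^2}$ for the averages of the $\sigma_i^2$ and the $\tau_i^2$. Norms are Euclidean for vectors and spectral for matrices. Sets used as subscripts denote subvectors and submatrices, padded with zeros where necessary.

The benchmark risk of Johnstone and Silverman and the oracle ratio are
$$b(\theta)=\overline{\sigma^2}+\sum_i(\theta_i^2\wedge\sigma_i^2),\qquad 
M(V)=\inf_{\hat\theta}\sup_{\theta\in\mathbb R^n}\frac{E\|\hat\theta-\theta\|^2}{b(\theta)} .$$
Randomised estimators may be allowed, since averaging over the randomisation cannot increase the risk.

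### 2.2 Known minimax properties

Theorem 1 of Johnstone and Silverman (1994) shows that soft thresholding of each $X_i$ at $\sigma_i\sqrt{2L}$ gives
$$M(V)\le 2L+1. \tag{2}$$
Their Theorem 2 assumes that
$$n^{-1}\sum_i\sigma_i^4\big/(\overline{\sigma^2})^2\quad\text{and}\quad \overline{\sigma^2}/\overline{\tau^2}\quad\text{are bounded as } n\to\infty, \tag{3}$$
and concludes that
$$M(V)\ge\{1+o(1)\}\,2L\,\overline{\tau^2}/\overline{\sigma^2}. \tag{4}$$

## 3 The sharp constant

### 3.1 A quantity built from clusters

For a nonempty set $S$ of coordinates define
$$w(S)=\sum_{i\in S}\sigma_i^2,\qquad r(S)=w(S)\,\lambda_{\min}(\Omega_{SS}).$$
The matrix $(\Omega_{SS})^{-1}$ is the covariance of $X_S$ given the remaining coordinates, so $(\Omega_{SS})^{-1}\preceq V_{SS}$. Hence $r(S)\ge1$. For a singleton, $r(\{i\})=\sigma_i^2/\tau_i^2$.

Define $\Lambda=\Lambda(V)$ to be the solution of
$$\max_{\mathcal S}\ \sum_{S\in\mathcal S}w(S)\,e^{-\Lambda r(S)/2}=\overline{\sigma^2}, \tag{5}$$
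where $\mathcal S$ ranges over families of disjoint nonempty sets. As a function of $\Lambda\geq 0$, the left side decreases continuously and strictly from $n\overline{\sigma^2}$ to zero. So the solution is unique, and $r\ge1$ gives $\Lambda\le2L$.

If some disjoint family has $\sum w(S)=w_0$, and $r(S)\le r_0$ for all its members, then (5) gives
$$\Lambda\ge (2/r_0)\log(w_0/\overline{\sigma^2}). \tag{6}$$

### 3.2 The main theorem

The upper bound will require, for some constant $K$, that
$$\|D^{-1}VD^{-1}\|\le K\qquad\text{and}\qquad\|D^2V^{-1}\|\le K. \tag{7}$$
Necessarily $K\ge1$. Condition (7) holds for every $V$ with condition number at most $K$. It also holds for many ill-conditioned matrices, including all diagonal matrices and the wavelet covariances of Corollary 2(b).

**Theorem 1.** (a) *For every positive definite $V$,*
$$M(V)\ge(1-1/L)^2\Big(\sqrt{\Lambda(V)}-2\sqrt{\log L}\Big)_+^2 .$$

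(b) *If $V$ satisfies (7), then*
$$|M(V)-\Lambda(V)|\le c_K\,(\log n)^{1-1/(48K^2)},$$
*where $c_K$ depends only on $K$.*

Under (7) every singleton has $r\le K$, so $\Lambda\ge2L/K$. Part (b) therefore gives $M(V)/\Lambda(V)\to1$, uniformly over (7) for fixed $K$.

Part (a) contains (4), without the first condition in (3). Indeed, the numbers $\tau_i^2/\sigma_i^2$ lie in $[0,1]$, and their mean with weights $\sigma_i^2$ is $\overline{\tau^2}/\overline{\sigma^2}$. Those that are at least this mean minus $1/L$ carry a fraction at least $1/L$ of the weight. Using only these singletons in (6) yields
$$\Lambda\ge2\big(\overline{\tau^2}/\overline{\sigma^2}-1/L\big)\log(n/L).$$

## 4 A lower bound on the estimation risk

This section proves Theorem 1(a). Like Johnstone and Silverman, we use a product prior and condition on all but one of its factors. Here each factor is a cluster with its own probability of being present.

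Put $a=2\sqrt{\log L}$. We may assume $\sqrt\Lambda>a$, and we set $t=(\sqrt\Lambda-a)^2$. Let $\mathcal S$ attain the maximum in (5). For $S\in\mathcal S$, let $h^S$ be an eigenvector for the smallest eigenvalue of $\Omega_{SS}$, scaled so that $\|h^S\|^2=t\,w(S)$.

Take $\theta=\sum_S\beta_Sh^S$, where the $\beta_S$ are independent Bernoulli variables with means
$$p_S=L\,e^{-\Lambda r(S)/2}\le Le^{-a^2/2}=1/L .$$
Then $\sum p_Sw(S)=L\overline{\sigma^2}$, and so $E\,b(\theta)\le(1+L)\overline{\sigma^2}$.

Given the other indicators, a sufficient statistic for $\beta_S$ is $y=\beta_Sd+\zeta$, where $\zeta\sim N(0,1)$ and $d^2=(h^S)^\top\Omega h^S=t\,r(S)$. Note that $\sqrt{\Lambda r(S)}\ge d+a$. When $\beta_S=1$ and $\zeta\le a$, the posterior odds in favour of $\beta_S=1$ are therefore
$$\frac{p_S\,e^{d^2/2+d\zeta}}{1-p_S}\le\frac{L\,e^{-a^2/2-d(a-\zeta)}}{1-1/L}\le\frac1{L-1}.$$
Since $P(\zeta>a)\le L^{-2}$, it follows that
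$$E\operatorname{var}(\beta_S\mid X)\ge E\operatorname{var}(\beta_S\mid y)=E\{\beta_SP(\beta_S=0\mid y)\}\ge p_S(1-L^{-1})(1-L^{-2}).$$
The supports are disjoint, so the Bayes risk is at least $tL\overline{\sigma^2}(1-L^{-1})(1-L^{-2})$.

On the other hand, averaging the definition of $M(V)$ over the prior shows that the Bayes risk is at most $M(V)\,E\,b(\theta)$. Dividing gives $M(V)\ge t(1-1/L)^2$. ∎

## 5 An estimator that attains the bound

Throughout this section (7) holds, and $c$ denotes a constant, varying from line to line, that depends only on $K$. We take $n$ large in terms of $K$. Smaller $n$ are absorbed into $c_K$, because $M$ and $\Lambda$ are both at most $2L+1$.

### 5.1 Specifying the estimator

Write $R=D^{-1}VD^{-1}$ and $Q=D^2\Omega=DR^{-1}D^{-1}$. Set
$$s=\frac1{4K^2},\quad A=16\sqrt K,\quad\lambda=L^{1/3},\quad k=\lceil A^2L^{1/3}\rceil,\quad\gamma=L^{-1/2},\quad m=L^{1/2-s/12},$$
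and let $\Lambda'=(1+\gamma)\Lambda$.

Join distinct coordinates $i$ and $j$ by an edge if $|Q_{ij}|\vee|Q_{ji}|>L^{-2}$. The rows and columns of $Q$ have norm at most $K$, so all degrees are at most $\Delta=2K^2L^4$.

Let $Q^\circ$ be $Q$ with its diagonal entries, and its entries on edges, replaced by zero. The entries of $Q^\circ$ are at most $L^{-2}$ in modulus. The absolute row and column sums of $Q-Q^\circ$ are at most $K\sqrt{\Delta+1}$, so $\|Q^\circ\|\le cL^2$.

Let $\mathcal K$ be the collection of connected sets with at most $k$ elements. Such a set is traced out by a walk of $2k$ steps, pauses allowed, from any of its vertices. Each vertex therefore lies in at most $N=(\Delta+1)^{2k}$ members of $\mathcal K$. We shall repeatedly use
$$\log(kN)\le cL^{1/3}\log L=o(\lambda^2\wedge m^2). \tag{8}$$

The estimator has three steps.

1. *Split the data*, by the sample cloning device (see Nemirovski, 2000). Draw an independent $Z^*\sim N(0,V)$ and put
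$$X^{(1)}=X+\gamma^{1/2}Z^*,\qquad X^{(2)}=X-\gamma^{-1/2}Z^*.$$
The errors $Z^{(j)}=X^{(j)}-\theta$ are independent, with covariances $(1+\gamma)V$ and $(1+1/\gamma)V$.

2. *Set aside what does not resemble noise.* Let $J=\{i:|X^{(1)}_i|>\lambda\sigma_i\}$. Call $U\subset J$ *scattered* if $\|Q^\circ_{UU}\|\le L^{-1/2}$ and every connected component $C$ of $U$ satisfies $\|D^{-1}X^{(1)}_C\|\le A\sqrt L$. The empty set is scattered. Choose a scattered $U$ with the largest $w(U)$, breaking ties by a fixed rule. Put $T=J\setminus U$, and set
$$\hat\theta_T=X^{(2)}_T,\qquad \hat\theta_{J^c}=0 .$$

3. *Threshold the remaining clusters.* Put $Y=X^{(1)}-X^{(2)}_T$. For each component $C$ of $U$, let $\tilde\theta^C$ minimise $\|Q_{CC}x-(QY)_C\|$ over $x\in\mathbb R^C$ with $\|D^{-1}x\|\le2A\sqrt L$. Set $\hat\theta_C=\eta_C(\tilde\theta^C)$, where
$$\eta_C(x)=(1-t_C/\|x\|)_+\,x,\qquad t_C=(\sqrt{\Lambda'}+2m)\sqrt{w(C)} .$$

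A component of a scattered set has $|C|\lambda^2<A^2L$, and so belongs to $\mathcal K$.

### 5.2 Some key lemmas

Define
$$z=D^{-1}Z^{(1)},\qquad J_0=\{i:|z_i|>\lambda-1\},\qquad\xi^C=(\Omega_{CC})^{-1}(\Omega Z^{(1)})_C .$$
The covariance of $\xi^C$ is $(1+\gamma)(\Omega_{CC})^{-1}\preceq2V_{CC}$. Hence $z$ and $D^{-1}\xi^C$ both have covariance at most $2KI$.

We use two standard inequalities. First, a centred normal vector $\xi$ of dimension at most $k$ and covariance at most $vI$ satisfies
$$P\{\|\xi\|>\sqrt v(\sqrt k+u)\}\le e^{-u^2/2},\qquad u\ge0. \tag{9}$$
The second follows from the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $W_j$ be independent positive semidefinite matrices of order at most $n$, with $\|W_j\|\le a$ and $\|\sum EW_j\|\le a$. Then
$$P\Big(\Big\|\sum W_j\Big\|\ge La\Big)\le n(e/L)^L\le n^{-20}. \tag{10}$$

The first lemma shows that the small entries of $Q$ have almost no effect on the set where the noise is large. Its proof transfers the random paving argument of Bourgain and Tzafriri (1991), as presented by Tropp (2008), to a dependent random set.

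**Lemma 1.** *Let $\mathcal E$ be the event that $\|Q^\circ_{J_0J_0}\|\le L^{-1/2}$ and that*
$$\|z_C\|\vee\|D^{-1}\xi^C\|\le\tfrac12A\sqrt L\qquad\text{for all }C\in\mathcal K.$$
*Then $P(\mathcal E^c)\le n^{-10}$.*

**Proof.** By (9) with $u=5\sqrt L$, the second requirement fails with probability at most $2nNn^{-25/2}\le n^{-11}$.

For the first, add to $z$ an independent centred normal vector $\tilde z$ such that $z+\tilde z\sim N(0,2KI)$. The set $J_1=\{i:|z_i+\tilde z_i|>\lambda/2\}$ contains each coordinate independently, with probability $\rho\le2e^{-\lambda^2/(16K)}$.

Fix a set $H$ of coordinates, and let $q_j$ be column $j$ of $Q^\circ$ restricted to the rows in $J_1\cap H$. The scalar case of (10), with $a=L^{-4}$, shows that $\|q_j\|^2\le L^{-3}$ for all $j$, except with probability $n^{-19}$.

Condition on such a value of $J_1\cap H$, and apply (10) with $a=L^{-3}$ to the matrices $1\{j\in J_1\}q_jq_j^\top$, $j\notin H$. Their means sum to a matrix of norm at most $\rho\|Q^\circ\|^2\le a$. Thus
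$$\|Q^\circ_{J_1\cap H,\,J_1\setminus H}\|\le1/L \tag{11}$$
except with probability $2n^{-19}$.

Because $Q^\circ$ has zero diagonal, $Q^\circ_{J_1J_1}$ is four times the average over all $H$ of the matrices in (11). By Markov's inequality, except with probability $2n^{-18}$, the proportion of sets $H$ violating (11) is at most $1/n$. In that case
$$\|Q^\circ_{J_1J_1}\|\le4/L+4\|Q^\circ\|/n\le5/L.$$

Now fix $z$ with $\|Q^\circ_{J_0J_0}\|>L^{-1/2}$, and choose unit vectors $x,y$ supported on $J_0$ with $y^\top Q^\circ x>L^{-1/2}$. Given $z$, each $i\in J_0$ lies outside $J_1$ with probability at most $\rho'=2e^{-(\lambda/2-1)^2/(4K)}$. So with conditional probability at least $\frac12$ we have $\|x_{J_1^c}\|^2+\|y_{J_1^c}\|^2\le4\rho'$, and then
$$\|Q^\circ_{J_1J_1}\|\ge L^{-1/2}-4\sqrt{\rho'}\,\|Q^\circ\|>5/L .$$
Such values of $z$ therefore have probability at most $4n^{-18}$. ∎

The next lemma controls the inversion in Step 3, with constants that depend neither on the size of the cluster nor on the spread of its variances. The argument is of the kind introduced by Combes and Thomas (1973).

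**Lemma 2.** *For every nonempty $C$ and every $e\in\mathbb R^C$,*
$$\|e\|\le2K^2\big\{\sqrt{w(C)}\,\|D^{-1}e\|\big\}^{1-s}\,\|Q_{CC}e\|^s .$$

**Proof.** Restrict $D$ to $C$, and put $F(\zeta)=D^\zeta(R^{-1})_{CC}D^{-\zeta}$ for complex $\zeta$. On the lines $\operatorname{Re}\zeta=\pm1$, this matrix is unitarily equivalent to $Q_{CC}$ or its transpose. The three lines theorem gives $\|F\|\le K$ throughout the strip between them. Schwarz's lemma then gives
$$\|F(s)-F(0)\|\le2Ks=1/(2K).$$
Since $F(0)\succeq I/K$, it follows that $\|F(s)^{-1}\|\le2K$.

Let $v=D^{-1}e$ and $f=Q_{CC}e$. Then $D^{-1}f=F(0)v$ and $D^{s-1}f=F(s)D^sv$. By Hölder's inequality,
$$\|D^sv\|\le2K\|D^{s-1}f\|\le2K\|f\|^s\|D^{-1}f\|^{1-s}\le2K^2\|f\|^s\|v\|^{1-s}.$$
Finally, $\|e\|=\|Dv\|\le w(C)^{(1-s)/2}\|D^sv\|$. ∎

The defining equation (5) is used only in the following lemma.

**Lemma 3.** $\displaystyle\sum_{C\in\mathcal K}E\Big\{\|\xi^C\|-(\sqrt{\Lambda'}+m)\sqrt{w(C)}\Big\}_+^2\le\overline{\sigma^2}$.

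**Proof.** The largest eigenvalue of the covariance of $\xi^C$ is $v=(1+\gamma)w(C)/r(C)\le2w(C)$. With $u=\sqrt{\Lambda r(C)}+m/2$ we have
$$(\sqrt{\Lambda'}+m)\sqrt{w(C)}\ge\sqrt v\,(\sqrt k+u).$$
Integrating (9) bounds the term for $C$ by
$$2ve^{-u^2/2}\le4w(C)e^{-\Lambda r(C)/2}e^{-m^2/8}.$$

Each member of $\mathcal K$ meets at most $kN$ members, itself included. Greedy colouring therefore divides $\mathcal K$ into at most $kN$ families of disjoint sets. By (5) and (8), the sum is at most $4kNe^{-m^2/8}\,\overline{\sigma^2}\le\overline{\sigma^2}$. ∎

From now on fix $\theta$, and write $b=b(\theta)$ and $S=\{i:|\theta_i|>\sigma_i\}$. Then $w(S)\le b$ and $J\setminus S\subset J_0$. The last lemma bounds the error outside $U$ and its effect on the clusters inside $U$.

**Lemma 4.** (a) $E\|Z^{(2)}_T\|^2+E\|\theta_{J^c}\|^2\le cL^{2/3}b$.

(b) *On $\mathcal E$, $|\theta_i|\le2A\sqrt L\,\sigma_i$ for all $i\in U$.*

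(c) *There is a random vector $f$ with $E(\|f\|^2;\mathcal E)\le cL^{2/3}b$ such that, on $\mathcal E$, every component $C$ of $U$ satisfies*
$$\tilde\theta^C=\theta_C+\xi^C+e^C,\qquad\|e^C\|\le\max\big\{m\sqrt{w(C)},\ cL^{1/12}\|f_C\|\big\}.$$

**Proof.** (a) We first show that $J\setminus S$ is scattered on $\mathcal E$. The condition on $Q^\circ$ is inherited from $J_0$. Any $C\in\mathcal K$ contained in $J\setminus S$ satisfies
$$\lambda\sqrt{|C|}<\|D^{-1}X^{(1)}_C\|\le\tfrac12A\sqrt L+\sqrt k\le A\sqrt L .$$
This rules out connected subsets with exactly $k$ elements, and hence also larger ones. So every component lies in $\mathcal K$ and obeys the required bound.

By the choice of $U$, it follows that $w(T)\le w(S)$ on $\mathcal E$. Since $T$ is independent of $Z^{(2)}$,
$$E\|Z^{(2)}_T\|^2=(1+1/\gamma)\,E\,w(T)\le(1+\sqrt L)\{w(S)+n^{-9}\overline{\sigma^2}\}\le c\sqrt L\,b .$$
For $i\notin J$ we have $|\theta_i|\le(\lambda+|z_i|)\sigma_i$, and therefore $\theta_i^2\le(\lambda+|z_i|)^2(\theta_i^2\wedge\sigma_i^2)$. Taking expectations completes (a).

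(b) On $\mathcal E$, each component of $U$ satisfies
$$\|D^{-1}\theta_C\|\le\|D^{-1}X^{(1)}_C\|+\|z_C\|\le\tfrac32A\sqrt L. \tag{12}$$

(c) We have $Y=\theta_U+\theta_{J^c}-Z^{(2)}_T+Z^{(1)}$ and $(QZ^{(1)})_C=Q_{CC}\xi^C$. Thus $(QY)_C=Q_{CC}(\theta_C+\xi^C)+f_C$, where
$$f_C=Q_{C,U\setminus C}\,\theta_{U\setminus C}+\{Q(\theta_{J^c}-Z^{(2)}_T)\}_C .$$
No edge joins different components. The first terms, taken over all $C$, therefore come from applying to $\theta_U$ the matrix $Q^\circ_{UU}$ with its diagonal blocks deleted. That matrix has norm at most $2L^{-1/2}$, and $\|\theta_U\|^2\le4A^2Lb$ on $\mathcal E$ by (b). Together with (a) and $\|Q\|\le K$, this gives the bound on $f$.

By (12), on $\mathcal E$ the vector $\theta_C+\xi^C$ satisfies the constraint in Step 3. Hence $\|D^{-1}e^C\|\le4A\sqrt L$. Also $Q_{CC}\tilde\theta^C$ is the projection of $(QY)_C$ on a closed convex set containing $Q_{CC}(\theta_C+\xi^C)$, so $\|Q_{CC}e^C\|\le\|f_C\|$. Lemma 2 now gives
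$$\|e^C\|\le c\{Lw(C)\}^{(1-s)/2}\|f_C\|^s .$$
If $\|e^C\|>m\sqrt{w(C)}$, replace $\sqrt{w(C)}$ on the right by $\|e^C\|/m$ and rearrange. The result is
$$\|e^C\|\le c(\sqrt L/m)^{1/s}\|f_C\|=cL^{1/12}\|f_C\| .\qquad∎$$

### 5.3 Completion of the proof

By Lemma 4(a), the coordinates outside $U$ contribute at most $cL^{2/3}b$ to the risk. For $i\in U$ the construction always gives $|\hat\theta_i-\theta_i|\le(3A\sqrt L+|z_i|)\sigma_i$. By Lemma 1 and the Cauchy–Schwarz inequality, $U$ contributes at most $cLn^{-4}\overline{\sigma^2}$ on $\mathcal E^c$.

It remains to treat the components $C$ of $U$ on $\mathcal E$. Let $\bar e^C=e^C$ if $\|e^C\|\le m\sqrt{w(C)}$, and let $\bar e^C=0$ otherwise. Both $\eta_C$ and $x\mapsto x-\eta_C(x)$ are 1-Lipschitz, the latter being the projection on the ball of radius $t_C$. Hence
$$\|\hat\theta_C-\theta_C\|\le d_C+cL^{1/12}\|f_C\|,\qquad d_C=\|\eta_C(\theta_C+\xi^C+\bar e^C)-\theta_C\|,$$
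and $d_C$ satisfies the two bounds
$$d_C\le t_C+\|\xi^C\|+m\sqrt{w(C)}, \tag{13}$$
$$d_C\le\|\theta_C\|+\Big\{\|\xi^C\|-(\sqrt{\Lambda'}+m)\sqrt{w(C)}\Big\}_+ . \tag{14}$$

Call $C$ *regular* if $C\subset S$ and $\|\xi^C\|\le m\sqrt{w(C)}$. By (13),
$$\sum_{C\text{ regular}}d_C^2\le(\sqrt{\Lambda'}+4m)^2\,w(S).$$

If $i$ lies in an irregular component, then some $C\in\mathcal K$ containing $i$ either meets $J_0$ or has $\|\xi^C\|>m\sqrt{w(C)}$. By (8) and (9), this has probability at most
$$N\{2ke^{-(\lambda-1)^2/4}+e^{-m^2/8}\}\le1/L .$$
Applying Lemma 4(b) to the coordinates in $S$, we obtain
$$E\Big(\sum_{C\text{ irregular}}\|\theta_C\|^2;\mathcal E\Big)\le\sum_{i\notin S}\theta_i^2+4A^2w(S)\le cb .$$
With (14) and Lemma 3, this gives $E(\sum_{C\text{ irregular}}d_C^2;\mathcal E)\le cb$.

Collecting these bounds by Minkowski's inequality, and using Lemma 4(c) for $f$,
$$\big(E\|\hat\theta-\theta\|^2\big)^{1/2}\le\big(\sqrt{\Lambda'}+4m+cL^{5/12}\big)\sqrt{b(\theta)} .$$
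Since $L^{5/12}\le m$ and $\Lambda\le2L$, squaring yields $M(V)\le\Lambda+cL^{1-s/12}$. Part (a) of the theorem gives $M(V)\ge\Lambda-c\sqrt{L\log L}$. As $s/12=1/(48K^2)$, Theorem 1(b) follows. ∎

## 6 Results for stationary noise

### 6.1 An arbitrary spectral density

In this section $X-\theta$ is a stretch of a fixed stationary Gaussian sequence with spectral density $g$. Integrals are with respect to normalised Lebesgue measure on the circle, and we scale so that $\int g=1$. Write $V$ for the infinite covariance matrix and $V_n$ for its restriction to $\{1,\dots,n\}$.

For a finitely supported real sequence $h$, put $\hat h(\omega)=\sum h_te^{it\omega}$, and define
$$\mathcal I(h)=\int\frac{|\hat h|^2}{g}\in[0,\infty],\qquad\kappa(g)=\sup_{h\ne0}\frac{\|h\|^2}{|\operatorname{supp}h|\;\mathcal I(h)} .$$

**Theorem 2.** *For every spectral density $g$, both $M(V_n)/(2\log n)$ and $\Lambda(V_n)/(2\log n)$ converge to $\kappa(g)$.*

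The density may be unbounded or have zeros, so neither (3) nor (7) need hold.

The proof uses the identity
$$\mathcal I(h)=\sup_u\,(2u^\top h-u^\top Vu), \tag{15}$$
where $u$ ranges over finitely supported sequences. The supremum is at most $\mathcal I(h)$, by completing the square under the integral. For the reverse inequality, let $\hat u$ run through the Fejér means of the bounded function $\hat h/(g+\varepsilon)$. By dominated convergence the supremum is at least $\int|\hat h|^2/(g+\varepsilon)$, and we let $\varepsilon\downarrow0$.

For $h$ supported on a finite interval $B$, write $\|h\|_B^2=h^\top(V_{BB})^{-1}h$. This is the supremum in (15) restricted to $u$ supported on $B$, so $\|h\|_B^2\le\mathcal I(h)$.

**Lemma 5.** *Given $\delta>0$, there are integers $k_0$ and $\ell_0$ with the following property. If $B$ is a finite interval and $h$ is supported on $S\subset B$, then*
$$\|h\|^2\le\big\{(\kappa+\delta)|S|+k_0|S\cap\partial B|\big\}\,\|h\|_B^2,$$
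*where $\kappa=\kappa(g)$ and $\partial B$ consists of the first and last $\ell_0$ points of $B$.*

**Proof.** Let $\|h\|_B=1$. The Cauchy–Schwarz inequality gives $\|h\|^4\le h^\top Vh$, so $\|h\|^2\le\|V_{SS}\|\le|S|$.

A unit vector $x$ supported on $S$ has $|\hat x|^2\le|S|$. Hence $\|V_{SS}\|\le a+|S|\int(g-a)_+$ for every $a>0$. We can therefore choose $k_0$ so that $\|V_{SS}\|\le\delta|S|$ whenever $|S|\ge k_0$. This leaves only the case where $|S|<k_0$ and $S$ misses $\partial B$.

Suppose that no $\ell_0$ works. Then there is a sequence $(B_\nu,S_\nu,h_\nu)$, with $|S_\nu|=q$ fixed, such that
$$\operatorname{dist}(S_\nu,B_\nu^c)\to\infty,\qquad\|h_\nu\|_{B_\nu}=1,\qquad(\kappa+\delta)q<\|h_\nu\|^2\le q.$$
Pass to a subsequence on which the $q$ values of $h_\nu$ converge, and on which each gap between consecutive points of $S_\nu$ is constant or tends to infinity. Then $h_\nu$ splits into widely separated pieces which, after translation, converge to finitely supported sequences $h^{(j)}$.

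Take any finitely supported sequences $u^{(j)}$, and let $u_\nu$ be the sum of their corresponding translates. For large $\nu$, $u_\nu$ is supported on $B_\nu$. The autocovariances tend to zero by the Riemann–Lebesgue lemma, so
$$1\ge2u_\nu^\top h_\nu-u_\nu^\top Vu_\nu\to\sum_j\big(2u^{(j)\top}h^{(j)}-u^{(j)\top}Vu^{(j)}\big).$$
By (15), $\sum_j\mathcal I(h^{(j)})\le1$. The definition of $\kappa$ then gives $\lim\|h_\nu\|^2=\sum_j\|h^{(j)}\|^2\le\kappa q$, a contradiction. ∎

**Proof of Theorem 2.** Fix $h\ne0$ with $\mathcal I(h)<\infty$. The interval $\{1,\dots,n\}$ contains a number proportional to $n$ of disjoint translates of $\operatorname{supp}h$. Each has $r\le|\operatorname{supp}h|\,\mathcal I(h)/\|h\|^2$. By (6), $\liminf\Lambda(V_n)/(2L)\ge\kappa$. In view of Theorem 1(a), it remains to show that $\limsup M(V_n)/(2L)\le\kappa$.

We use block thresholding (compare Cai, 1999) with a random shift, in the spirit of Coifman and Donoho (1995). Fix $\delta>0$ and an integer $\ell$. Divide the integers into blocks of length $\ell$, with a uniformly random offset. On each block $B\subset\{1,\dots,n\}$, keep $X_B$ if
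$$\|X_B\|_B>t=(1+\delta)\sqrt{2L},$$
and estimate zero otherwise. Keep the leftover coordinates, at a cost of at most $2\ell$.

Let $S=\{i:|\theta_i|>1\}$. For a given block, $\chi=\|X_B-\theta_B\|_B$ has the $\chi_\ell$ distribution, and $\|\theta_{B\setminus S}\|_B\le c'$ for a constant $c'=c'(g,\ell)$.

The expected loss from keeping $B$ is at most $\ell$ if $B$ meets $S$. Otherwise it is at most $\ell E(\chi^2;\chi>t-c')=o(1/n)$.

If $B$ is killed, then $\|\theta_{B\cap S}\|_B\le t+\chi+c'$, and Lemma 5 bounds $\|\theta_{B\cap S}\|^2$. Killed coordinates outside $S$ cost at most $b(\theta)$ in total. Each coordinate lies in the boundary of its block with probability at most $2\ell_0/\ell$. Summing over blocks, we find that uniformly in $\theta$
$$E\|\hat\theta-\theta\|^2\le E(t+\chi+c')^2\,(\kappa+\delta+2k_0\ell_0/\ell)\,|S|+O\{b(\theta)\}.$$
Since $|S|\le b(\theta)$, the result follows on letting $n\to\infty$, then $\ell\to\infty$, then $\delta\to0$. ∎

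### 6.2 Two examples

*First-order autoregression.* With parameter $\phi\in[0,1)$, the form $(1-\phi^2)\mathcal I$ is tridiagonal, with diagonal entries $1+\phi^2$ and off-diagonal entries $-\phi$. Separate runs of a support do not interact, so it is enough to consider a single run, of length $q$. The smallest eigenvalue on a run is explicit, and gives
$$\kappa=\max_{q\ge1}\frac{1-\phi^2}{q\,[1+\phi^2-2\phi\cos\{\pi/(q+1)\}]}.$$
The term $q=1$ is the constant in (4). At $\phi=0.9$, the bounds (2) and (4) place the constant between $0.105$ and $1$. Its value is $0.330$, attained at $q=28$.

The denominator equals $q[(1-\phi)^2+4\phi\sin^2\{\pi/(2q+2)\}]$. As $\phi\to1$, its minimum is asymptotic to $2\pi(1-\phi)$, attained at $q\sim\pi/(1-\phi)$. Hence $\kappa\to1/\pi$, whereas the constant in (4) tends to zero.

*Differenced white noise.* Let $g=\frac12|1-e^{i\omega}|^2$. Here $1/g$ is not integrable and (3) fails. The quantity $\mathcal I(h)$ is finite only when $h$ is the first difference of a finitely supported $u$, and then $\mathcal I(h)=2\|u\|^2$.

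If $h$ has $q$ nonzero entries, then $\|h\|^2\le q\|u\|^2$. For $q=2$ this is immediate, with equality when $u$ is a single spike. For $q=3$ it follows from $x^2+y^2+(x-y)^2\le3(x^2+y^2)$, and for $q\ge4$ from $\|h\|\le2\|u\|$. So $\kappa=\frac12$ and $M(V_n)\sim\log n$.

## 7 Results for wavelet transforms

### 7.1 When the universal constant is sharp

Let $G_\delta=\{i:\tau_i^2\ge(1-\delta)\sigma_i^2\}$ be the set of coordinates that are almost unpredictable from the others.

**Corollary 1.** *Consider a sequence of positive definite covariances $V_n$.*

(a) *If $w(G_\delta)\ge n^{1-o(1)}\overline{\sigma^2}$ for every $\delta\in(0,1)$, then $M(V_n)\sim2\log n$.*

(b) *If (7) holds with fixed $K$, and $w(G_\delta)\le n^{1-a}\overline{\sigma^2}$ for some fixed $\delta,a>0$ and all large $n$, then $\limsup M(V_n)/(2\log n)<1$.*

**Proof.** Part (a) follows from (6) applied to singletons, together with Theorem 1(a) and (2).

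For (b), let $S$ have $r=r(S)\le1+\varepsilon$. Write $w=w(S)$, and let $i$ have the largest variance in $S$. The symmetric matrix $R^{-1}$ is similar to $Q$, so $V\succeq D^2/K$. The eigenvalues of $V_{SS}$ other than the largest therefore sum to at least $(w-\sigma_i^2)/K$. The largest is at least $w/r$. Hence
$$w-\sigma_i^2\le Kw(1-1/r).$$

Let $x$ be a unit vector supported on $S$ with $x^\top\Omega x=r/w$. Since $x_j^2\le\sigma_j^2\,x^\top\Omega x$, we have $\sum_{j\ne i}x_j^2\le K\varepsilon$. The Cauchy–Schwarz inequality gives $|(Qx)_i|\le(\sigma_i/\tau_i)\sqrt r$. Since $Q_{ii}=\sigma_i^2/\tau_i^2\ge1$, it follows that
$$(\sigma_i/\tau_i)\sqrt{1-K\varepsilon}\le\sqrt{1+\varepsilon}+K\sqrt{K\varepsilon}.$$

So for a small $\varepsilon=\varepsilon(K,\delta)$, every such $S$ contains some $i\in G_\delta$ with $\sigma_i^2\ge w(S)/2$. Equation (5) then gives
$$1\le ne^{-(1+\varepsilon)\Lambda/2}+2n^{1-a}e^{-\Lambda/2}.$$
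Thus $\limsup\Lambda/(2L)<1$, and Theorem 1(b) applies. ∎

### 7.2 Short and long memory

Let $n$ be a power of 2. Suppose that the original errors have a circulant covariance $\Gamma_n$, with eigenvalue $g_n(l)$ at frequency $2\pi l/n$ for $-n/2<l\le n/2$. Let $V_n=\mathcal W\Gamma_n\mathcal W^\top$, where $\mathcal W$ is the full periodic transform generated by a Haar, Daubechies or Meyer wavelet $\psi$.

On the level with $p$ coefficients, the squared moduli of the discrete Fourier coefficients of each basis vector form the probability distribution
$$\nu_p(l)=p^{-1}\sum_{q\in\mathbb Z}\big|\hat\psi\{2\pi(l+qn)/p\}\big|^2\le1/p .$$
On that level $\sigma^2=\sum_l g_n(l)\nu_p(l)$ and $\tau^{-2}=\sum_l\nu_p(l)/g_n(l)$. For the Meyer wavelet, $\nu_p$ is supported on the band $p/3\le|l|\le4p/3$. The scaling coefficient has the band $\{0\}$.

**Corollary 2.** (a) *If $g_n(l)=g(2\pi l/n)$ for a fixed continuous positive spectral density $g$, then $M(V_n)\sim2\log n$.*

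(b) *For the Meyer wavelet and $g_n(l)=\{n/(|l|\vee1)\}^\alpha$, with $\alpha$ real and fixed, $M(V_n)\sim\Lambda(V_n)$. If $\alpha=0$ or $\alpha\ge1$, then $M(V_n)\sim2\log n$. For every other $\alpha$, $\limsup M(V_n)/(2\log n)<1$.*

**Proof.** (a) Fix $j$ and take $p=2^{-j}n$. As $n\to\infty$, the law of $2\pi l/n$ under $\nu_p$ converges to that of $2^{-j}\Xi$ modulo $2\pi$, where $\Xi$ has density $|\hat\psi|^2/(2\pi)$. This limit concentrates at zero as $j$ grows. So for a large fixed $j$, the whole level eventually lies in $G_\delta$. It carries a fraction of the total variance that is bounded away from zero, and Corollary 1(a) applies.

(b) On each band, $g_n$ is within a factor $K_0=4^{|\alpha|}$ of the variance $\sigma_p^2$ of the corresponding level. Each frequency lies in at most three bands. Let $P_p$ be the projection on a level, counting the scaling coefficient as a level. Then for every vector $x$,
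$$\sum_p\sigma_p^4\|P_p\Gamma_n^{-1}x\|^2\le3K_0^2\|x\|^2,\qquad\Big\|\Gamma_n^{1/2}\sum_p\sigma_p^{-1}P_px\Big\|^2\le3K_0\|x\|^2 .$$
Thus (7) holds with $K=3K_0$, and $M\sim\Lambda$.

The case $\alpha=0$ is white noise. If $\alpha\ge1$, then $\overline{\sigma^2}=O(n^{\alpha-1}L)$. The scaling coefficient is independent of the others and has variance $n^\alpha$, so Corollary 1(a) applies.

Now let $\alpha<1$ and $\alpha\ne0$, so that $\overline{\sigma^2}\asymp1$. For $l,l'$ drawn independently from $\nu_p$,
$$\sigma^2/\tau^2=E\cosh(\alpha\log|l/l'|).$$
If $p\ge16$, the bound $\nu_p\le1/p$ shows that $|l|$ and $|l'|$ differ by at least $p/16$ with probability at least $5/8$. The larger is then at least $1+3/64$ times the smaller. So all these levels lie outside $G_\delta$ for some $\delta=\delta(\alpha)>0$. The remaining 16 coefficients have total variance $O(n^\alpha)$, and Corollary 1(b) applies. ∎

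### 7.3 Conclusions and remarks

For a continuous positive spectral density, the correlation factor in the wavelet lower bound of Johnstone and Silverman can be removed altogether. Their level-dependent threshold estimator is then asymptotically minimax, constant included. For the long-memory range $0<\alpha<1$ of Corollary 2(b), the factor $2\log n$ can be reduced by a fixed proportion.

We have not determined the constant for every covariance, nor for every sequence satisfying (3). The second condition in (7) cannot simply be dropped, as the following example shows.

Let $V=(I+\mathbf 1\mathbf 1^\top)^{-1}$, which satisfies (3) and the first condition in (7). The smallest value of $r(S)$ is $2n/(n+1)$, attained by singletons, so $\Lambda\sim L$. Now draw $h$ from the prior of Section 4 for white noise, and put $\theta=Ph$ with $P=I-\mathbf 1\mathbf 1^\top/n$. Since $V\succeq P$, the data can be simulated from an observation of $N(h,I)$. Also $E\|\theta-h\|^2=O(L^3/n)$. The Bayes risk is therefore at least $\{2-o(1)\}L^2$, while $E\,b(\theta)\le\{1+o(1)\}L$. With (2), this gives $M(V)\sim2L$, which is twice $\Lambda$.

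All the results assume that $V$ is known. The relative error in Theorem 1(b) decreases slowly, and Step 2 of the estimator is a combinatorial search for which we claim no efficient algorithm. The block estimator of Section 6 needs only $O(n)$ operations for a fixed block length.
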